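# Quenched large deviations for Coulomb quadrature at and beyond the critical regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Coulomb gas confined by the potential of a target measure $\pi$ is a quadrature rule for $\pi$. Rouault, Bardenet and Maïda replaced this potential by that of $n$ weighted atoms, regularized at scale $n^{-\zeta}$, and showed that the large deviations are unchanged for small $\zeta$, below $1/d^2$. We find the large deviations for every $\zeta$. At $\zeta=1/(d-2)$ the nodes bind to the atoms, and the rate function gains a local term built from ground state energies of finitely many charges. For every target allowed by their assumptions, the quadrature then converges to a wrong measure. For larger $\zeta$ the local term acts alone, at a faster speed, and the gas rounds the importance weights to integers, up to ties. At inverse temperatures of order $n\log n$, binding competes with entropy, and we locate two phase boundaries. For an i.i.d. background, the local term is a total variation distance, and it appears through an all-or-nothing transition at which the nodes copy the atoms. For much longer backgrounds, it is governed by rare clusters of atoms.

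## 1 Introduction

A quadrature for a probability measure $\pi$ on $\mathbb R^d$ is a measure $\mu$ on $n$ nodes, chosen to have a small error
$$\mathsf E_{\mathcal{BL}}(\mu)=\sup\Big\{\Big|\int f\,d(\mu-\pi)\Big| : |f|\le1,\ \mathrm{Lip}(f)\le1\Big\}.$$
Rouault, Bardenet and Maïda (2025), henceforth RBM, draw the nodes from a Coulomb gas in dimension $d\ge3$, at inverse temperature $\beta_n$. The confinement that makes $\pi$ the equilibrium measure is itself an integral against $\pi$. They estimate it from a *background* of $n$ atoms with importance weights, after regularizing the kernel at scale $a_n=n^{-\zeta}$.

Their Theorem 2.10 assumes $\beta_n\ge un^{1+\delta}$ and $\zeta<(\delta\wedge\frac2d)/(2d)$. It states that, for almost every background, the nodes obey the same large deviations principle (LDP) as under the exact confinement. They expect the constraint on $\zeta$ to be far from optimal. Since regularization introduces a bias, one may hope that a smaller $a_n$ is always better.

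We show that this hope is false, and compute what happens instead. Each atom digs a narrow well, of depth of order $\kappa_n=a_n^{2-d}/n$. When $\kappa_n$ does not vanish, the wells capture nodes. A well holds a whole number of nodes, whereas its importance weight is a real number, and this mismatch survives in the limit.

Our main result, Theorem 2.4, is an LDP with a new binding energy $A$ next to the usual energy $I$. At the temperatures of RBM, it gives the following picture.

| Regularization | Speed | Rate function, up to a constant | Limit of the quadrature |
|---|---|---|---|
| $\zeta<1/(d-2)$ | $\beta_n$ | $I$ | $\pi$ |
| $\zeta=1/(d-2)$ | $\beta_n$ | $I+A$ | a unique measure, never $\pi$ |
| $\zeta>1/(d-2)$ | $\kappa_n\beta_n$ | $A$ | a rounding of the weights, never $\pi$ |

We then examine three possible remedies: a higher temperature, equal weights and a longer background. Heating to $\beta_n\asymp n\log n$ delays the failure to a finite value of $\kappa_n$. Equal weights on an i.i.d. background restore consistency, but the unconditional tails are no better than those of the background. A polynomially longer background has a critical scale of its own, at which the quadrature again fails.

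Section 2 contains the statements, and Section 3 discusses their scope. The proofs are in Sections 4 to 6, with two auxiliary lemmas proved in the appendix.

### Related work

**Large deviations.** The LDP with a fixed confinement is due to Chafaï, Gozlan and Zitt (2014). Berman (2018) and García-Zelada (2019) give general criteria, and RBM apply the latter to a random background. To our knowledge, theirs is the best available result for this model. These criteria obtain the lower bound from product measures. Product measures do not see the wells, so we need a different construction.

**Homogenization.** The scale $n^{-1/(d-2)}$ is the critical size of holes in Cioranescu and Murat (1982), where an extra local term also appears. The closest analogue of $A$ that we know is in Berlyand and Rybalko (2013). There, Ginzburg–Landau vortices pinned by small holes produce a piecewise linear energy and regions of constant integer multiplicity. That problem is planar, periodic and at zero temperature.

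**Binding.** Capet and Friesecke (2009) study classical charges around finitely many nuclei of large charge. The balance between binding energy and entropy is that of Saha's law, made rigorous for quantum matter by Fefferman (1985) and Conlon, Lieb and Yau (1989). We borrow two classical devices from this subject: Onsager's comparison with a bounded positive definite kernel, and Zhislin's argument that a positive ion binds another electron.

## 2 Definitions and main results

Let $d\ge3$ and set
$$g(x)=|x|^{2-d},\qquad K_a(x)=(|x|^2+a^2)^{-(d-2)/2},\qquad K=K_1.$$
We have $K_a\le g$, and $K_a$ is positive definite, being a mixture of Gaussians. For a kernel $h$, write $U_h^\mu=h*\mu$, $I_h(\mu,\mu')=\int U_h^\mu\,d\mu'$ and $I_h(\mu)=I_h(\mu,\mu)$. Let $B$ be the closed centered ball of radius $R$, and let $\Phi(z)=(|z|^2-R^2)_+$.

**Assumption 1.** The target $\pi$ is supported in $B$ and has a bounded density $\pi'$. Moreover $\pi=Wm$, where $W\ge0$ is bounded and continuous, and $m$ is a finite, compactly supported measure with $I_g(m)<\infty$.

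**Assumption 2.** The atoms $x_1,\dots,x_{M_n}$, which may depend on $n$, satisfy
$$\frac1n\sum_\alpha\delta_{x_\alpha}\to m\ \text{ weakly},\qquad \frac1{n^2}\sum_{\alpha\ne\alpha'}g(x_\alpha-x_{\alpha'})\to I_g(m).$$

**Assumption 3.** We have $a_n\to0$ and
$$\kappa_n:=\frac{a_n^{2-d}}n\to\kappa\in[0,\infty],\qquad \tau_n:=\frac2{d-2}\,\frac{n\log n}{\beta_n}\to\tau\in[0,\infty).$$

The temperatures of RBM correspond to $\tau=0$.

**Definition 2.1 (Quenched Gibbs measure).** The background is $\nu_n=\frac1n\sum_\alpha Z_\alpha\delta_{x_\alpha}$, with charges $Z_\alpha=nW(x_\alpha)/\sum_{\alpha'}W(x_{\alpha'})$. For $y\in(\mathbb R^d)^n$, let $\mu_y=\frac1n\sum_i\delta_{y_i}$ and
$$H_n(y)=\mathcal R(y)+\int\big(\Phi-U^{\nu_n}_{K_{a_n}}\big)\,d\mu_y,\qquad \mathcal R(y)=\frac1{n^2}\sum_{i<j}g(y_i-y_j).$$
The quenched Gibbs measure is $\mathbb P_n^{\rm Q}(dy)\propto e^{-\beta_nH_n(y)}dy$. We write $\mu_n^{\rm Q}$ for $\mu_y$ under $\mathbb P_n^{\rm Q}$.

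We call *Coulomb background* the following setting, which includes that of RBM. The $n$ atoms have density proportional to $e^{-\beta_nH^V_n}$, where $H_n^V(x)=\mathcal R(x)+\int V\,d\mu_x$. Here $V\ge0$ is continuous, tends to infinity, and satisfies $\int e^{-c'V}<\infty$ for some $c'>0$. The functional $I^V(\mu)=\frac12I_g(\mu)+\int V\,d\mu$ has a unique minimizer $\mu_V$, with compact support. We require that $\mu_V$ have finite entropy, that its density $\mu_V'$ be continuous and positive on the support of $\pi$, and that $\pi'$ be continuous on $\mathbb R^d$. Then $m=\mu_V$, and $W=\pi'/\mu_V'$, extended by zero.

**Proposition 2.2.** *Assumption 2 holds almost surely for the Coulomb background. It also holds almost surely for the first $M_n\sim cn$ terms of an i.i.d. sequence with a bounded, compactly supported density $q$, with $m=cq\,dx$.*

*Proof.* The second claim follows from the strong law for U-statistics. For the first, Jensen's inequality bounds the partition function below by $e^{-\beta_nI^V(\mu_V)-Cn}$. Also $\int e^{-c'nH_n^V}\le C^n$. Hence
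$$\mathbb P\big(H_n^V>I^V(\mu_V)+\epsilon\big)\le e^{-\epsilon\beta_n+Cn},$$
and $\limsup H_n^V\le I^V(\mu_V)$ almost surely. So $\mu_x$ is tight. Along a convergent subsequence, both terms of $H_n^V$ are lower semicontinuous, as one sees by truncating $g$ and $V$. The limit is therefore $\mu_V$, and each term converges to its counterpart in $I^V(\mu_V)$. ∎

Write $U^\pi=U_g^\pi$ and $I(\mu)=\frac12I_g(\mu)+\int(\Phi-U^\pi)\,d\mu$. The rate function of RBM is
$$I(\mu)-I(\pi)=\tfrac12I_g(\mu-\pi)+\int\Phi\,d\mu. \tag{1}$$
Let $\overline{\mathcal P}$ be the compact space of probability measures on $\mathbb R^d\cup\{\infty\}$. We set $I(\mu)=+\infty$ if $\mu$ charges $\infty$.

**Definition 2.3 (Binding energy).** The ground state energy of $k$ nodes around a charge $Z\ge0$ is
$$E(Z,k)=\inf_{z_1,\dots,z_k\in\mathbb R^d}\Big\{\sum_{i<j}g(z_i-z_j)-Z\sum_iK(z_i)\Big\},\qquad E(Z,0)=0. \tag{2}$$
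For finite $\kappa,\tau\ge0$, put $f_k(Z)=\kappa E(Z,k)+\tau k$ and
$$e(Z,t)=\inf\Big\{\sum_kq_kf_k(Z):\ \sum_kkq_k\le t\Big\},\qquad t\ge0,$$
where $q$ ranges over finitely supported laws on $\{0,1,2,\dots\}$. For $\mu\in\overline{\mathcal P}$, let $\rho_\mu$ be the density of its absolutely continuous part with respect to $m$. Define
$$A_{\kappa,\tau}(\mu)=\int e(W,\rho_\mu)\,dm .$$

We shall see that a charge $Z\le1$ binds only one node, so that
$$e(Z,t)=-(\kappa Z-\tau)_+\min(t,1)\qquad\text{for }Z\le1. \tag{3}$$

**Theorem 2.4.** *Let Assumptions 1–3 hold.*

1. *If $\kappa<\infty$, then $\mu_n^{\rm Q}$ satisfies an LDP in $\mathcal P(\mathbb R^d)$ at speed $\beta_n$, with good rate function $J-\min J$, where $J=I+A_{\kappa,\tau}$. The minimizer of $J$ is unique.*
2. *If $\kappa=\infty$, then $\mu_n^{\rm Q}$ satisfies an LDP in $\overline{\mathcal P}$ at speed $\kappa_n\beta_n$, with rate function $J-\min J$, where $J=A_{1,0}$.*

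To decide whether $\pi$ minimizes $J$, we introduce the *affinity*
$$\mathfrak a(Z)=\sup_{k>Z}\ \min_{0\le l\le Z}\ \frac{E(Z,l)-E(Z,k)}{k-l},$$
where $k$ and $l$ are integers. It measures how strongly an atom attracts more nodes than its weight warrants. Set $\overline W=\max W$ and $\mathfrak a_*=\operatorname{ess\,sup}_m\mathfrak a(W)$.

**Theorem 2.5.** *For the Coulomb background, $1\le\mathfrak a_*\le\max(1,\overline W-1)<\overline W$. Under Assumption 3, the following holds almost surely.*

1. *If $\kappa\overline W\le\tau$, the rate function is (1).*
2. *If $\kappa\mathfrak a_*\le\tau<\kappa\overline W$, the rate function vanishes only at $\pi$. It is at least (1) everywhere, and strictly larger somewhere.*
3. *If $\kappa\mathfrak a_*>\tau$, the quadrature is inconsistent: there are $r,c>0$ such that, for large $n$,*
$$\mathbb P_n^{\rm Q}\big(\mathsf E_{\mathcal{BL}}(\mu_n^{\rm Q})\le r\big)\le e^{-c\beta_n}.$$

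*In particular, for $\beta_n\ge un^{1+\delta}$ and $a_n=n^{-\zeta}$, case 1 holds when $0<\zeta<1/(d-2)$, and case 3 holds when $\zeta\ge1/(d-2)$.*

When $\overline W\le2$, the boundary of consistency is thus exactly $\kappa=\tau$.

We next describe the wrong limit for $\kappa=\infty$. For $u>0$, let $k^-(Z,u)$ and $k^+(Z,u)$ be the smallest and largest minimizers of $k\mapsto E(Z,k)+uk$.

**Theorem 2.6.** *Under Assumption 1, suppose that $W$ is not $m$-almost everywhere an integer. There is $u_*>0$ such that the minimizers of $A_{1,0}$ are exactly the probability measures $\rho m$ with*
$$k^-(W,u_*)\le\rho\le k^+(W,u_*)\qquad m\text{-a.e.}$$
*In particular, $\rho=0$ on $\{W<u_*\}$ and $\rho=1$ on $\{u_*<W<u_*+1\}$.*

For example, let $\pi'$ be continuous, with positive level sets of volume zero. Take $M_n\sim cn$ uniform atoms in $B$, with $c\ge|B|\max\pi'$, so that $W\le1$. If $\kappa=\infty$, the nodes converge to the *uniform* law on the superlevel set of $\pi'$ of volume $|B|/c$. As $c$ grows, this limit moves away from $\pi$ and concentrates near its modes.

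Equal weights behave differently. Let $T_n$ be the fraction of atoms that have a node within distance $a_n$. When $\kappa>0$, this distance is much smaller than the typical spacing $n^{-1/d}$.

**Theorem 2.7.** *Let $\pi$ have a bounded density supported in $B$. Let the atoms be the first $n$ terms of an i.i.d. sequence of law $\pi$, with $W=1$. Under Assumption 3, the following holds, the first two claims almost surely.*

1. *If $\kappa<\infty$, the rate function is*
$$I(\mu)-I(\pi)+(\kappa-\tau)_+\,d_{\rm TV}(\mu,\pi).$$
*If $\kappa=\infty$, it is $d_{\rm TV}(\mu,\pi)$, at speed $\kappa_n\beta_n$.*
2. *In $\mathbb P_n^{\rm Q}$-probability, $T_n\to0$ if $0<\kappa<\tau$, and $T_n\to1$ if $\kappa>\tau$.*
3. *With $\mathbb E$ the expectation over the background, every open $O\subset\mathcal P(\mathbb R^d)$ satisfies*
$$\liminf_n\frac1n\log\mathbb E\,\mathbb P_n^{\rm Q}(\mu_n^{\rm Q}\in O)\ge-\inf_{\mu\in O}\mathrm{KL}(\mu\,|\,\pi).$$

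The last bound is Sanov's. The quenched speed can thus be made arbitrarily large, while the overall probability of failure decays no faster, on the exponential scale, than for the background itself.

Finally, RBM suggest using many more atoms than nodes. This falls outside Assumption 2, and the nodes can then choose the deepest wells.

**Theorem 2.8.** *Let $\pi'$ be continuous on $\mathbb R^d$ and supported in $B$, and let $W=|B|\pi'$. Take the first $M_n=\lceil n^\gamma\rceil$ terms of an i.i.d. uniform sequence in $B$, with $\gamma>1$. Assume that $\beta_n\gg n\log n$, that $a_n^{2-d}/M_n\to\lambda\in(0,\infty)$, and that*
$$\sigma=\frac{d-2}2\Big(1-\frac1\gamma\Big)$$
*is not an integer. Then, almost surely, $\mu_n^{\rm Q}$ satisfies an LDP at speed $\beta_n$ with good rate function $J-\min J$, where*
$$J(\mu)=I(\mu)-\lceil\sigma\rceil\,\lambda\int W\,d\mu .$$
*The minimizer of $J$ is not $\pi$.*

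The integer $\lceil\sigma\rceil$ is the largest size for which clusters of atoms at scale $a_n$ outnumber the nodes.

## 3 Discussion and perspectives

**What can be improved.** The exponent in the theorem of RBM can be raised to any value below $1/(d-2)$, and no further. In dimension three, this replaces $\zeta<1/9$, at best, by $\zeta<1$. No weaker guarantee can survive at their temperatures past this value, since convergence itself fails.

**What we leave open.** We do not treat $d\le2$, the range $n\ll\beta_n\ll n\log n$, or Metropolis backgrounds, whose repeated atoms violate Assumption 2. The energies $E(Z,k)$ are not explicit in general, and we have not excluded ties $k^-<k^+$ on a set of positive measure in Theorem 2.6.

## 4 Proofs: quenched large deviations

### 4.1 Preliminaries

The first two lemmas are proved in the appendix.

**Lemma 4.1.**

1. *$E(Z,1)=-Z$, and $E(Z,k)$ is nonincreasing in $k$. If $0\le Z'\le Z$, then $E(Z,k)\ge E(Z',k)-(Z-Z')k$. In particular, $E(Z,k)\ge-Zk$.*
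2. *$E(Z,k)\ge-(Z+1)^2/2$, and $E(Z,k)=-Z$ for $Z\le1\le k$. If $Z=1$ and all $|z_i|\ge1$, the expression in braces in (2) is at least $-0.92$.*
3. *$E(\cdot,k)$ is Lipschitz on bounded intervals, uniformly in $k$.*
4. *If $k<Z$, then $E(Z,k+1)<E(Z,k)$.*

Formula (3) follows from item 2, since a law of mean at most $t$ has $1-q_0\le\min(t,1)$.

**Lemma 4.2.** *For finite $\kappa,\tau$, the function $p(Z,u)=\inf_k\{f_k(Z)+uk\}$ is continuous on $[0,\infty)^2$, and bounded for bounded $Z$. The function $e(Z,\cdot)$ is convex, nonincreasing and $\kappa Z$-Lipschitz. Moreover,*
$$e(Z,t)=\max_{u\ge0}\{p(Z,u)-ut\},\qquad A_{\kappa,\tau}(\mu)=\sup_{0\le u\in C_c(\mathbb R^d)}\Big\{\int p(W,u)\,dm-\int u\,d\mu\Big\}.$$
*In particular, $A_{\kappa,\tau}$ is convex and lower semicontinuous on $\overline{\mathcal P}$.*

We prove both parts of Theorem 2.4 together. Set
$$(s_n,\chi,\kappa',\tau')=\begin{cases}(1,1,\kappa,\tau)&\text{if }\kappa<\infty,\\ (\kappa_n,0,1,0)&\text{if }\kappa=\infty.\end{cases}$$
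Then $(1,\kappa_n,\tau_n)/s_n\to(\chi,\kappa',\tau')$, and $J=\chi I+A_{\kappa',\tau'}$ with the convention $0\cdot\infty=0$. In Sections 4 and 5, the functions $f_k,e,p$ use the parameters $(\kappa',\tau')$. For a Borel set $S$ of configurations, put $\Gamma_n(S)=\int_Se^{-\beta_nH_n}dy$.

Assumption 2 gives $M_n=O(n)$, $\max_\alpha|Z_\alpha-W(x_\alpha)|\to0$ and $\nu_n\to\pi$. Hence $U_h^{\nu_n}\to U_h^\pi$ uniformly for every bounded Lipschitz kernel $h$. Since $\pi'$ is bounded with compact support, $U^\pi$ is continuous and vanishes at infinity. It is the uniform limit of $U^\pi_{g\wedge t}$ as $t\to\infty$, and of $U^\pi_{K_b}$ as $b\to0$.

The discrete energies of the atoms converge both for $g$ and for each $g\wedge t$. Taking the difference gives
$$\lim_{t\to\infty}\limsup_n\Delta_n(t)=0,\qquad \Delta_n(t):=\frac1{n^2}\sum_{\alpha\ne\alpha'}\big(2^{d-2}g(x_\alpha-x_{\alpha'})-t\big)_+. \tag{4}$$

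**Lemma 4.3.** *The atoms can be divided into good and bad ones, $\nu_n=\nu_n^{\rm good}+\nu_n^{\rm bad}$, with the following properties.*

1. *There are $o(n)$ bad atoms, and $I_{K_{a_n}}(\nu_n^{\rm bad})=o(s_n)$.*
2. *Good atoms are at mutual distance at least $r_n$, where $r_n\gg n^{-1/(d-2)}$. In particular, $r_n\gg a_n$ if $\kappa>0$.*
3. *Uniformly in $z$, with $x_\alpha$ a good atom nearest to $z$,*
$$U^{\nu_n^{\rm good}}_{K_{a_n}}(z)\le U^\pi(z)+\kappa_nZ_\alpha K\Big(\frac{z-x_\alpha}{a_n}\Big)+o(1).$$

*Proof.* Let $t_n\to\infty$ so slowly that $t_n=o(n)$ and $U^{\nu_n}_{g\wedge t_n}\to U^\pi$ uniformly. By (4), $\epsilon_n:=\Delta_n(t_n)^{1/2}\to0$. Call $\alpha$ good if
$$\frac1n\sum_{\alpha'\ne\alpha}\big(2^{d-2}g(x_\alpha-x_{\alpha'})-t_n\big)_+\le\epsilon_n.$$
At most $n\epsilon_n$ atoms are bad. For each fixed $t$,
$$I_{K_{a_n}}(\nu_n^{\rm bad})\le C\big(\kappa_n\epsilon_n+t\epsilon_n^2+\Delta_n(t)\big),$$
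which proves item 1. If $\alpha$ is good, then $g(x_\alpha-x_{\alpha'})\le t_n+n\epsilon_n=o(n)$, which proves item 2.

In item 3, every other good atom satisfies $|z-x_{\alpha'}|\ge|x_\alpha-x_{\alpha'}|/2$. Since $K_{a_n}\le g\wedge t_n+(g-t_n)_+$, these atoms contribute at most $U^{\nu_n}_{g\wedge t_n}(z)+C\epsilon_n$. ∎

### 4.2 Upper bound

Fix $\theta\in(0,1/4)$, and put $t=1/\theta$ and $L=\theta^{-1/(d-2)}$. If $\kappa>0$, the *core* of a good atom is the ball $B(x_\alpha,La_n)$. The cores are disjoint for large $n$. If $\kappa=0$, we take the cores to be empty.

Let $k_\alpha$ be the number of nodes in the core of $\alpha$. Evaluate the expression in braces in (2) at the charge $Z_\alpha$ and the rescaled positions $(y_i-x_\alpha)/a_n$ of these nodes. Let $E_\alpha$ be the minimum of this value and $0$. Thus $E(Z_\alpha,k_\alpha)\le E_\alpha\le0$.

Define
$$F_\theta(\mu)=\frac{1-\theta}2I_{g\wedge t}(\mu)+\int\big((1-\theta)(\Phi\wedge t)-U^\pi\big)\,d\mu.$$
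At $\infty$, the kernel and $U^\pi$ are extended by $0$, and $\Phi\wedge t$ by $t$. Then $F_\theta$ is lower semicontinuous on $\overline{\mathcal P}$, and increases to $I$ as $\theta\downarrow0$.

**Lemma 4.4.** *There is $C$, independent of $\theta$, such that for $n\ge n_0(\theta)$ and every Borel set $S$,*
$$\frac{\log\Gamma_n(S)}{s_n\beta_n}\le C\theta-\inf_{y\in S}\Big\{\chi F_\theta(\mu_y)+\frac1n\sum_{\alpha\text{ good}}(\kappa'E_\alpha+\tau'k_\alpha)\Big\}.$$

*Proof.* A small part of the repulsion controls the bad atoms. Indeed, $I_{K_{a_n}}(\mu_y)\le2\mathcal R+\kappa_n$, so positive definiteness gives
$$I_{K_{a_n}}(\mu_y,\nu_n^{\rm bad})\le\frac\theta2I_{K_{a_n}}(\mu_y)+\frac1{2\theta}I_{K_{a_n}}(\nu_n^{\rm bad})\le\theta\mathcal R+C\theta s_n.$$
For the good atoms we use item 3 of Lemma 4.3. Its middle term is at most $C\theta s_n$ outside the cores.

Two nodes in the same core have $g\ge t/\theta$ for large $n$. For such a pair,
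$$(1-\theta)g\ge(1-\theta)(g\wedge t)+(1-2\theta)g.$$
For all other pairs we use $g\ge g\wedge t$. The extra repulsion $(1-2\theta)g$ inside the core of $\alpha$, together with the attraction of $x_\alpha$, contributes at least $\frac{\kappa_n}n(E_\alpha-2\theta Z_\alpha k_\alpha)$. As $N:=\sum k_\alpha\le n$, we obtain
$$H_n(y)\ge\frac{1-\theta}2I_{g\wedge t}(\mu_y)+\int(\Phi-U^\pi)\,d\mu_y+\frac{\kappa_n}n\sum_\alpha E_\alpha-C\theta s_n. \tag{5}$$

It remains to account for entropy. Let $\ell_n=\frac2{d-2}\log n$, so that
$$na_n^d=\kappa_n^{-d/(d-2)}e^{-\ell_n},\qquad \ell_n=\beta_n\tau_n/n. \tag{6}$$
The cores have total volume at most $C_\theta e^{-\ell_n}$. Integrating one node at a time gives $\int e^{\ell_nN-\sum_i\Phi(y_i)}dy\le C_\theta^n$. Therefore
$$\Gamma_n(S)\le C_\theta^n\exp\Big(-\beta_n\inf_S\Big\{H_n+\tau_n\frac Nn-\frac n{\beta_n}\int\Phi\,d\mu_y\Big\}\Big).$$
Insert (5), and use that $n/\beta_n\to0$ and that the $E_\alpha$ are bounded. ∎

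Now let $0\le u\in C_c(\mathbb R^d)$. By the definition of $p$,
$$\kappa'E_\alpha+\tau'k_\alpha\ge p(Z_\alpha,u(x_\alpha))-u(x_\alpha)k_\alpha.$$
The cores shrink and $u$ is nonnegative, so $\frac1n\sum_\alpha u(x_\alpha)k_\alpha\le\int u\,d\mu_y+o(1)$. Uniformly in $y$, the expression in braces in Lemma 4.4 is therefore at least
$$\chi F_\theta(\mu_y)+\int p(W,u)\,dm-\int u\,d\mu_y-o(1).$$
Apart from the error term, this is a lower semicontinuous function of $\mu_y$. Given $\mu\in\overline{\mathcal P}$ and $c<J(\mu)$, choose $u$ by Lemma 4.2 and then take $\theta$ small. We get a neighborhood $O$ of $\mu$ with
$$\limsup_n\frac{\log\Gamma_n(\mu_y\in O)}{s_n\beta_n}\le-c. \tag{7}$$

### 4.3 Lower bound

Let $J(\mu)<\infty$, let $O$ be an open neighborhood of $\mu$, and let $\epsilon\in(0,1)$.

**Step 1: bound and free mass.** We construct:

- continuous functions $q_0,\dots,q_{k_0}\ge0$ of sum one, compactly supported for $k\ge1$;
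- a nonzero measure $\phi$ with a bounded, compactly supported density.

With $\bar q=\sum_kkq_k$, the measure $\mu'=\bar qm+\phi$ will be a probability measure in $O$, and
$$\chi I(\mu')+\int\sum_kq_kf_k(W)\,dm\le J(\mu)+\epsilon. \tag{8}$$

Rational laws suffice in the definition of $e$. Enumerate them, starting with $\delta_0$. At each $x$, select among the first $l$ laws the best one of mean at most $\rho_\mu(x)$. By dominated convergence, the integral in (8) tends to $A_{\kappa',\tau'}(\mu)$ as $l\to\infty$. If $\kappa=0$, simply take $q_0=1$.

Fix a large $l$, and multiply the $q_k$ with $k\ge1$ by a number slightly below one, adjusting $q_0$. Then $\phi=\mu-\bar qm$ is a positive, nonzero measure. Approximate the $q_k$ by continuous functions, $m$-almost everywhere and with a common compact support for $k\geq1$. Truncate and mollify $\phi$, after moving any mass at $\infty$ to a distant point. Finally, rescale $\phi$ to restore total mass one.

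These approximations converge to $\mu$ in $\overline{\mathcal P}$. If $\chi=1$, they also converge in the norm $I_g^{1/2}$. This follows by dominated convergence, applied in Fourier space for the mollification, since $m$ and $\mu$ have finite energy. The integrals of $\Phi-U^\pi$ converge too. This proves (8).

**Step 2: placing the nodes.** Draw an integer $k_\alpha$ of law $q(x_\alpha)$ independently for each good atom. By Hoeffding's inequality and the Borel–Cantelli lemma, we can fix a realization with
$$\frac1n\sum_{\alpha:\,k_\alpha=k}\delta_{x_\alpha}\to q_km\qquad\text{for each }k\le k_0.$$
Then $N=\sum k_\alpha$ satisfies $N/n\to\int\bar q\,dm<1$.

Finitely many configurations approximate (2) within $\epsilon/2$ for all $k\le k_0$ and all $Z$ in a bounded interval. So there are constants $L',\delta'>0$ with the following property. Each ball $B(x_\alpha,L'a_n)$ contains $k_\alpha$ disjoint balls of radius $\delta'a_n$, such that any placement of one node in each has rescaled energy at most $E(Z_\alpha,k_\alpha)+\epsilon$.

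Let $\mathbb Q_n$ be the following product law. The first $N$ nodes are uniform in these small balls, one per ball. The other nodes, called free, are drawn from the normalized measure $\phi$, conditioned to avoid the small balls. The latter have vanishing total volume, so the free nodes have bounded densities. Moreover, $\mu_y\to\mu'$ in $\mathbb Q_n$-probability, and all nodes stay in a fixed compact set.

**Step 3: energy.** Choose $b$ with $U^\pi_{K_b}\ge U^\pi-\epsilon$. We use $K_{a_n}\ge K_b$ for every attraction, except that between a bound node and its own atom. Let $\sum'$ run over the pairs of nodes that are not bound to the same atom. For each fixed $t$ and large $n$,
$$H_n\le\frac12I_{g\wedge t}(\mu_y)+\int(\Phi-U^\pi)\,d\mu_y+\frac{\kappa_n}n\sum_\alpha\big(E(Z_\alpha,k_\alpha)+\epsilon\big)+2\epsilon+\frac1{n^2}{\sum}'\big(g(y_i-y_j)-t\big)_+.$$
In the last sum, pairs of bound nodes contribute at most $k_0^2\Delta_n(t)$, by item 2 of Lemma 4.3. Pairs with a free node contribute at most $C_\phi\int(g-t)_+dx$ in expectation. Both are small for large $t$.

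By Markov's inequality, for large $n$, there is an event of $\mathbb Q_n$-probability at least $1/2$ on which $\mu_y\in O$ and
$$\frac{H_n}{s_n}\le\chi I(\mu')+\kappa'\int\sum_kq_kE(W,k)\,dm+C\epsilon. \tag{9}$$
Here $C$ does not depend on $\epsilon$.

**Step 4: volume.** The density of $\mathbb Q_n$ is at most $e^{O(n)}a_n^{-dN}$. Different assignments of labels to the small balls give disjoint sets of configurations, and there are $n!/(n-N)!\ge(n/e)^N$ assignments. By (6), the configurations satisfying $\mu_y\in O$ and (9) have volume at least
$$e^{-O(n)}(na_n^d)^N=\exp\Big(-s_n\beta_n\Big(\tau'\int\bar q\,dm+o(1)\Big)\Big).$$
Combining this with (8) and (9), and letting $\epsilon\to0$, gives
$$\liminf_n\frac{\log\Gamma_n(\mu_y\in O)}{s_n\beta_n}\ge-J(\mu). \tag{10}$$

### 4.4 Proof of Theorem 2.4

Since $\overline{\mathcal P}$ is compact, (7) gives the upper bound for all closed sets, and (10) gives the lower bound for open sets. Applied to the whole space, they show that the partition function is $\exp(-s_n\beta_n(\min J+o(1)))$. This proves the LDP in $\overline{\mathcal P}$.

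If $\kappa<\infty$, then $J$ is infinite outside $\mathcal P(\mathbb R^d)$. The LDP therefore holds in that subspace, with compact level sets (Dembo and Zeitouni, 2010, Lemma 4.1.5). The minimizer is unique because $I$ is strictly convex and $A_{\kappa,\tau}$ is convex. ∎

## 5 Proofs: the limit of the quadrature

### 5.1 Proof of Theorem 2.5

The function $W$ is continuous with compact support, and $m$ has a positive density on $\{W>0\}$. Hence
$$m(s<W<s')>0\qquad\text{whenever }0\le s<s'\le\overline W. \tag{11}$$
As $m$ and $Wm$ are probability measures, this forces $\overline W>1$.

Lemma 4.1 gives $\mathfrak a(Z)=Z$ for $Z<1$. For $Z\ge1$, it gives $E(Z,1)-E(Z,k)\le(Z-1)(k-1)$, so $\mathfrak a(Z)\le Z-1$. With (11), the bounds on $\mathfrak a_*$ follow.

We write $A=A_{\kappa',\tau'}$. Note that $\kappa'\mathfrak a(Z)\le\tau'$ holds exactly when $\inf_kf_k(Z)$ is attained at some $k\le Z$.

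*Case 1.* We have $f_k(W)\ge(\tau-\kappa\overline W)k\ge0$, so $A=0$.

*Case 2.* We have $e(W,W)=\inf_kf_k(W)$ almost everywhere, so $\pi$ minimizes $A$. The rate function is thus (1) plus the nonnegative term $A-A(\pi)$. Since $e(Z,t)\le-(\kappa Z-\tau)_+\min(t,1)$, (11) gives $A(\pi)<0$. On the other hand, $A(\mu)=0$ if $\mu$ does not charge the support of $\pi$.

*Case 3.* Let $Z$ satisfy $\kappa'\mathfrak a(Z)>\tau'$, so that $\inf_kf_k(Z)<\min_{k\le Z}f_k(Z)$. A law of mean at most $Z$ gives mass at least $1-Z/(\lfloor Z\rfloor+1)>0$ to $\{k\le Z\}$. Therefore
$$e(Z,Z)>\inf_kf_k(Z)=\lim_{t\to\infty}e(Z,t).$$
By convexity, the right derivative $\partial_t^+e(Z,Z)$ is negative.

Hence there are $c>0$ and a set $S$, with $\pi(S)>0$, on which $\partial_t^+e(W,W)\le-c$. Let $S'=\{0<W<c/(2\kappa')\}$. By (11), $\pi(S')>0$. On $S'$ the function $e(W,\cdot)$ is $c/2$-Lipschitz, so $S'$ is disjoint from $S$. Consider
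$$\mu_\epsilon=\pi+\epsilon\Big(\frac{\pi|_S}{\pi(S)}-\frac{\pi|_{S'}}{\pi(S')}\Big). \tag{12}$$
Dominated convergence gives $A(\mu_\epsilon)\le A(\pi)-c\epsilon/2+o(\epsilon)$, while $I(\mu_\epsilon)-I(\pi)=O(\epsilon^2)$ by (1). So $J(\pi)>\min J$. By lower semicontinuity, the rate function is bounded below by a positive constant on a closed neighborhood of $\pi$. The upper bound of the LDP concludes the proof. ∎

### 5.2 Proof of Theorem 2.6

Here the parameters are $(1,0)$. For $u>0$, the minimizers of $E(Z,k)+uk$ are at most $(Z+1)^2/(2u)$. So $p(Z,\cdot)$ is locally a minimum of finitely many affine functions, with right derivative $k^-$ and left derivative $k^+$.

The function $D(u)=\int p(W,u)\,dm-u$ is concave, continuous, and tends to $-\infty$. By item 4 of Lemma 4.1, $k^-(Z,u)\ge\lceil Z\rceil$ for small $u$. Since $\int\lceil W\rceil\,dm>1$, Fatou's lemma shows that $D$ increases near $0$. It therefore has a maximizer $u_*>0$, at which
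$$\int k^-(W,u_*)\,dm\le1\le\int k^+(W,u_*)\,dm. \tag{13}$$

For every $\mu$, Lemma 4.2 gives
$$A_{1,0}(\mu)\ge\int\big(p(W,u_*)-u_*\rho_\mu\big)\,dm\ge D(u_*).$$
The first inequality is an equality exactly when $k^-\le\rho_\mu\le k^+$ almost everywhere. The second is an equality exactly when $\int\rho_\mu\,dm=1$. By (13), both conditions can be met, so they describe the minimizers.

If $Z<u$, then $E(Z,k)+uk\ge(u-Z)k$, so $k^\pm=0$. If $u<Z<u+1$, put $Z'=Z\wedge1$. For $k\ge1$, Lemma 4.1 gives
$$E(Z,k)+uk\ge-Z'+(u-Z+Z')k.$$
The right side increases strictly with $k$. At $k=1$, both sides equal $u-Z<0$. So $k^\pm=1$. ∎

### 5.3 Proof of Theorem 2.7

Item 1 follows from (3) and the identity $d_{\rm TV}(\mu,\pi)=1-\int\min(\rho_\mu,1)\,d\pi$. In particular, $\min J=\chi I(\pi)-(\kappa'-\tau')_+$.

For item 2 we use Lemma 4.4, with all $Z_\alpha=1$. By compactness, $\inf F_\theta\uparrow I(\pi)$ as $\theta\downarrow0$.

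If $\kappa'>\tau'$, each good atom contributes $\kappa'E_\alpha+\tau'k_\alpha\ge\tau'-\kappa'$. By item 2 of Lemma 4.1, an atom with no node within distance $a_n$ contributes at least $\min(0,\tau'-0.92\kappa')$, which is strictly larger. Take $S=\{T_n\le1-\epsilon\}$.

If $0<\kappa<\tau$, each good atom contributes at least $(\tau-\kappa)k_\alpha$. Take $S=\{T_n\ge\epsilon\}$.

In both cases, letting $\theta\downarrow0$ gives $\limsup(s_n\beta_n)^{-1}\log\Gamma_n(S)\le-\min J-c\epsilon$ for some $c>0$. Hence $\mathbb P_n^{\rm Q}(S)\to0$.

For item 3, truncation of densities reduces the problem to measures $\tilde\pi=h\pi\in O$ with $h$ bounded. The Gibbs measure depends on the target only through the atoms. So, if the atoms have law $\tilde\pi$, item 1 applied to $\tilde\pi$ gives $\mathbb P_n^{\rm Q}(\mu_n^{\rm Q}\in O)\to1$ almost surely. Under that law we also have $\frac1n\sum_\alpha\log h(x_\alpha)\to\mathrm{KL}(\tilde\pi|\pi)$. Changing measure,
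$$\mathbb E_\pi\,\mathbb P_n^{\rm Q}(\mu_n^{\rm Q}\in O)\ge\mathbb E_{\tilde\pi}\Big[\mathbb P_n^{\rm Q}(\mu_n^{\rm Q}\in O)\prod_\alpha h(x_\alpha)^{-1}\Big]\ge e^{-n\,\mathrm{KL}(\tilde\pi|\pi)-o(n)}.\qquad∎$$

## 6 Proofs: long backgrounds

We prove Theorem 2.8. Write $M=M_n$, $a=a_n$, $k_*=\lceil\sigma\rceil$ and $b=a\log^2n$. The number of clusters of $k$ atoms is governed by
$$M^ka^{d(k-1)}\asymp M^{1-2(k-1)/(d-2)}\asymp n\,M^{2(\sigma+1-k)/(d-2)}. \tag{14}$$
Divide space into *boxes* of side $n^{-1/d}/\log n$, and each box into equal cubic *cells* of side comparable to $a/\log n$.

**Lemma 6.1.** *The following holds almost surely.*

1. *With $t=b^{2-d}$, we have $U^{\nu_n}_{g\wedge t}\to U^\pi$ uniformly.*
2. *Let $\mathcal N_k$ count the sets of $k$ atoms of diameter at most $2b$. Then $\mathcal N_{k_*+1}=o(n)$, and $\mathcal N_d=0$ for large $n$.*
3. *For large $n$, every box contained in $B$ has a cell with at least $k_*$ atoms.*

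*Proof.* The variables $W(x_\alpha)(g\wedge t)(z-x_\alpha)$ lie in $[0,Ct]$ and have bounded mean. By Bernstein's inequality, their average deviates by $\epsilon\le1$ with probability at most $2e^{-c\epsilon^2M/t}\le2e^{-c'\epsilon^2\log^2n}$. The Lipschitz constant of $g\wedge t$ is polynomial in $n$, so a union bound over a polynomial grid handles $|z|\le n$. Both potentials are $o(1)$ elsewhere. Since $M^{-1}\sum W(x_\alpha)\to1$, item 1 follows.

We have $\mathbb E\mathcal N_k\le CM^kb^{d(k-1)}$. Over $2^l\le n<2^{l+1}$, bound $\mathcal N_k$ by the count with the largest values of $M$ and $b$ in that range. By Markov's inequality and the Borel–Cantelli lemma in $l$, $\mathcal N_k$ is eventually at most $n^{o(1)}$ times (14). This proves item 2.

In a box contained in $B$, each cell has at least $k_*$ atoms with probability at least $c\,(M(a/\log n)^d)^{k_*}$. There are about $1/(na^d)$ cells. By (14), these probabilities sum to at least $n^c$ for some $c>0$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that all cells fail is at most the product of their failure probabilities, hence at most $e^{-n^c}$. A union bound proves item 3. ∎

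**Upper bound.** We have $K_a\le g\wedge t+a^{2-d}\mathbf 1_{|\cdot|<b}$. By Lemma 6.1 and the uniform continuity of $W$,
$$U^{\nu_n}_{K_a}\le U^\pi+k_*\lambda W+C\mathbf 1_X+o(1),$$
where $X$ is a union of $\mathcal N_{k_*+1}$ balls of radius $b$.

If $N_X$ nodes lie in $X$, then at least $N_X-\mathcal N_{k_*+1}$ pairs are at distance at most $2b$. Since $b^{2-d}\gg n$, this gives $N_X/n\le o(1)(1+\mathcal R)$. Hence, for every $\theta>0$ and large $n$,
$$H_n\ge(1-\theta)\mathcal R+\int(\Phi-U^\pi-k_*\lambda W)\,d\mu_y-\theta.$$
Using $\int e^{-\sum\Phi(y_i)}dy\le C^n$ and the functionals $F_\theta$, as in Section 4.2, we obtain (7) with $s_n=1$.

**Lower bound.** By truncation and mollification, it suffices to consider $\mu$ with a bounded, compactly supported density. Choose $cn^{-1/d}$-separated configurations in a fixed compact set, whose empirical measures converge to $\mu$. They can be obtained by thinning a cubic lattice.

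Fix $\epsilon>0$. If $W\ge\epsilon$ at a chosen point, its box lies in $B$ for large $n$. Let the corresponding node range over a cell of that box with at least $k_*$ atoms. Let every other node range over the cell of its chosen point.

These configurations have total volume $e^{-O(n\log n)}=e^{-o(\beta_n)}$. They remain $\frac c2n^{-1/d}$-separated, so pairs at distance less than $r$ contribute $O(r^2)$ to $\mathcal R$. Consequently, $\mu_y\to\mu$ and $\mathcal R\to\frac12I_g(\mu)$ uniformly over them.

For a node of the first kind, $k_*$ atoms of its cell each contribute $\lambda W(y_i)+o(1)$ to the potential. For all other attractions, use $K_a\ge K_{b'}$ with a small fixed $b'$. This gives, at every node,
$$U^{\nu_n}_{K_a}(y_i)\ge U^\pi(y_i)+k_*\lambda W(y_i)-C\epsilon.$$
So (10) holds with $s_n=1$, and the LDP follows as in Section 4.4.

Finally, apply (12) with $S=\{W>2\overline W/3\}$ and $S'=\{0<W<\overline W/3\}$. This lowers $J$ to first order in $\epsilon$, so $\pi$ is not the minimizer. ∎

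## A Proofs of auxiliary lemmas

**Proof of Lemma 4.1.** Item 1 follows from $0\le K\le K(0)=1$, and from sending a node to infinity.

For item 2, the Cauchy–Schwarz inequality gives
$$|z-z'|\le|z|+|z'|\le(1+|z|^2)^{1/2}(1+|z'|^2)^{1/2}.$$
Thus $g(z-z')\ge K(z)K(z')$. With $v_i=K(z_i)\in[0,1]$, the energy in (2) is at least $\sum_{i<j}v_iv_j-Z\sum_iv_i$. This expression is affine in each $v_i$, so it is at least
$$\min_{l\ge0}\Big\{\binom l2-Zl\Big\}.$$
The minimum is at least $-(Z+1)^2/2$, and it equals $-Z$ when $Z\le1$.

If $Z=1$ and all $|z_i|\ge1$, then $v_i\le c:=2^{-1/2}$. With $s=\sum v_i$, the energy is at least
$$\tfrac12(s^2-cs)-s\ge-\tfrac12(1+c/2)^2>-0.92.$$

For item 3, $E(\cdot,k)$ is concave and nonincreasing. Its slopes on $[0,Z]$ are therefore at least $E(Z+1,k)-E(Z,k)\ge-(Z+2)^2/2$.

For item 4, take a minimizing sequence for $E(Z,k)$. Along a subsequence, $l\le k$ nodes converge and the others escape to infinity. The limiting $l$-node configuration has energy at most $E(Z,k)$. Adding a node at a large distance $r$ changes the energy by $(l-Z+o(1))r^{2-d}<0$. So $E(Z,k+1)\le E(Z,l+1)<E(Z,k)$. ∎

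**Proof of Lemma 4.2.** By Lemma 4.1, $p$ is bounded and Lipschitz in $Z$ on bounded intervals, uniformly in $u$. In $u$ it is concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. So $p$ is jointly continuous.

The function $e(Z,\cdot)$ is convex and nonincreasing by definition. It vanishes at $0$ and is at least $-\kappa Zt$, so it is $\kappa Z$-Lipschitz. For $u\ge0$, the definitions give
$$\inf_{t\ge0}\{e(Z,t)+ut\}=p(Z,u).$$
Taking a supporting line at $t$ proves the formula for $e$, with a maximizer $u\in[0,\kappa Z]$.

This formula shows that $A_{\kappa,\tau}(\mu)$ is at least the stated supremum. Conversely, choose a bounded Borel function $u\ge0$, with rational values, such that
$$p(W,u)-u\rho_\mu\ge e(W,\rho_\mu)-\epsilon\qquad m\text{-a.e.}$$
Set $u=0$ on an $m$-null set carrying the singular part of $\mu$. Approximate $u$, boundedly and $(m+\mu)$-almost everywhere, by nonnegative functions in $C_c(\mathbb R^d)$. Dominated convergence gives the reverse inequality. ∎
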